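\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}

\title{Tight Bounds for $(\epsilon,\delta)$-optimal Stopping with\\ Predetermined Tests in Bayesian Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

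\begin{abstract}
Stopping criteria for Bayesian optimization (BO) are meant to use fewer evaluations than a fixed budget while returning an $\eps$-optimal point with probability $1-\delta$. We determine how large the saving can be. Suppose that stopping is permitted only at $K$ predetermined iterations, so that $K=1$ is a fixed budget. For squared exponential priors and Mat\'ern priors with $\nu>4$, on a cube of any dimension, we find the least expected number of noisy evaluations up to logarithmic factors, for all small $\eps$ and $\delta$. For the squared exponential prior and $\delta=\eps$, it is $\eps^{-e_K}$ with $e_K=2,\frac43,\frac{13}{11},\frac{21}{19},\dots\to1$. In this case $\Theta(\log\log(1/\eps))$ tests are necessary and sufficient to come within logarithmic factors of unrestricted stopping. The lower bounds hold for every sampling rule. The regret-based criterion of Wang, Wang and Wei takes $\Omega(\eps^{-2})$ evaluations on every run, so a procedure with two tests already improves on it polynomially.
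\end{abstract}

\section{Introduction}

Bayesian optimization (BO) searches for a solution of
\begin{equation}
  \underset{x\in D}{\text{maximize}}\quad f(x),\qquad D\subset\R^d,
\end{equation}
from noisy evaluations of $f$, which is modeled as a draw from a Gaussian process (GP). The simplest way to end the search is to fix a budget in advance. Under a GP prior, a large enough budget does return an $\eps$-optimal point with probability $1-\delta$. However, it must be sized for the hardest objectives that the prior produces with probability about $\delta$. A stopping criterion can exit early on the easier ones. How many evaluations can this save?

Existing criteria monitor confidence bounds~\cite{makarova}, changes in expected simple regret~\cite{ishibashi}, or the posterior probability of $\eps$-optimality~\cite{wilson}. Wilson~\cite{wilson} proves termination and correctness, and compares empirically with a fixed budget. Wang, Wang and Wei~\cite{www} obtain an $(\eps,\delta)$ guarantee by tightening the instantaneous regret bound of GP-UCB~\cite{srinivas}. They name savings over a fixed budget as one of their two goals, and they remark that their test can be restricted to finitely many predetermined iterations. These works do not bound the attainable saving, or the loss caused by such a restriction.

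The closest quantitative results concern finitely many arms with independent Gaussian priors. There, near ties between arms make the error probability at budget $n$ decay like $n^{-1/2}$~\cite{atsidakou}, while a sequential rule reaches error $\delta$ with about $1/\delta$ samples on average~\cite{jang}; see~\cite{shape} for other priors. Testing at predetermined times is the subject of group sequential analysis~\cite{jt}. Schedules that equalize the cost of successive stages, and the resulting $\log\log$ number of stages, are familiar from batched bandits~\cite{perchet,gao,li}. On a continuous domain, Polyak and Tsybakov~\cite{pt} found the rate $\eps^{-\nu/(\nu-1)}$ for strongly concave functions of smoothness $\nu$. Bayesian analyses of BO also exploit curvature at the maximizer~\cite{scarlett,iwazaki}. They use constants whose dependence on the confidence level is unspecified, as Iwazaki~\cite{iwazaki} points out.

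The value of a stopping criterion is decided by that dependence. We show that two rare events control it: a near tie between two local maxima, and an unusually flat global maximum. Our contributions are as follows.

\begin{itemize}[nosep]
\item We prove a lower bound, valid for every sampling rule, on the expected cost of $(\eps,\delta)$-optimal stopping with $K$ predetermined tests. It is uniform in $\eps$, $\delta$ and $K$ (Theorem~\ref{thm:main}).
\item We construct a criterion that attains this bound up to logarithmic factors. Its analysis rests on a bound for the probability that a near-optimal point lies at a given distance from the maximizer, including on the boundary (Lemma~\ref{lem:geom}).
\item We deduce the optimal fixed budget, the gain from each further test, and the number of tests that match unrestricted stopping (Corollary~\ref{cor}). The criterion of~\cite{www} saves at most a polylogarithmic factor over the best fixed budget, although a factor of nearly $1/\eps$ can be available.
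\end{itemize}

\section{Background}

\subsection{Gaussian Processes}
Let $f\sim GP(0,k)$ on $\R^d$ with $k(x,x)=1$. We consider the squared exponential (SE) kernel $k(x,x')=\exp(-|x-x'|^2/(2l^2))$ and the Mat\'ern kernel of smoothness $\nu$, whose spectral density is proportional to $(2\nu/l^2+|\omega|^2)^{-\nu-d/2}$. Here $|\cdot|$ is the Euclidean norm. At iteration $t$ we query $x_t\in D$ and observe $f(x_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise. We write $x^*$ for the maximizer of $f$ on $D$ and $f^*=f(x^*)$.

\subsection{Predetermined Tests}
A \emph{procedure} consists of a sampling rule, a stopping time $\tau\ge1$, and an output $\hat x\in D$ computed at time $\tau$. All three may be randomized. The procedure is \emph{$(\eps,\delta)$-optimal} if $\Pbb(f^*-f(\hat x)\le\eps)\ge1-\delta$. As in~\cite{www}, the probability includes the draw of $f$.

A procedure has \emph{$K$ predetermined tests} if $\tau\in\{t_1,\dots,t_K\}$ for deterministic integers $1\le t_1\le\dots\le t_K$. Sampling between tests may be fully adaptive. Let $N_K(\eps,\delta)$ be the infimum of $\E\tau$ over $(\eps,\delta)$-optimal procedures with $K$ predetermined tests. Thus $N_1$ is the best fixed budget. Let $N_\infty$ be the infimum with no restriction on $\tau$.

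\subsection{Analytic Settings}
\begin{assumption}\label{ass}
The domain is $D=[0,1]^d$, the noise level $\sigma>0$ is known, and the kernel is known and is either SE or Mat\'ern with $\nu>4$.
\end{assumption}
Assumption~\ref{ass} is in force except in Proposition~\ref{prop:rough}. We treat SE as $\nu=\infty$ and set
\[
 \kappa=\frac{\nu}{\nu-1}\qquad(\kappa=1\text{ for SE}).
\]
The letters $c,C$ denote positive constants that depend only on $d$, $k$ and $\sigma$, and may change from one occurrence to the next.

\section{Stopping Criteria}\label{se:main}

Our results are expressed through the nonincreasing function
\begin{equation}\label{eq:p}
 p(n)=\min\Big\{1,\ \max\big\{(\eps\, n^{1/\kappa})^{-5/2},\ n^{-1/2}\big\}\Big\}.
\end{equation}
We show that, for $n$ below about $\eps^{-2}$, this is the probability that $n$ evaluations do not suffice. Sampling can end once $p(n)$ falls to $\delta$ or $n$ reaches $\eps^{-2}$. The earlier of these two times is
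\begin{equation}\label{eq:T}
 T_\star=\min\Big\{\eps^{-2},\ \max\big\{(\eps\,\delta^{2/5})^{-\kappa},\ \delta^{-2}\big\}\Big\}.
\end{equation}

\subsection{A Lower Bound for Every Sampling Rule}\label{se:lower}

\begin{lemma}\label{lem:lower}
There is $c_0\in(0,1]$ such that every procedure satisfies, for all $\eps>0$ and all integers $1\le n\le c_0\eps^{-2}$,
\[
 \Pbb\big(\tau>n\ \text{ or }\ f^*-f(\hat x)>\eps\big)\ \ge\ c_0\,p(n).
\]
\end{lemma}
The proof is in Appendix~\ref{app:lower}.

\subsection{A Criterion That Attains the Lower Bound}\label{se:upper}

A confidence interval for one value of $f$ has width of order at least $n^{-1/2}$. Differences between nearby values can be estimated more accurately, and our criterion uses only differences. For $A\subseteq D$ and $U:A\times A\to\R$, call $(A,U)$ \emph{$(h,\Delta)$-valid} if $x^*\in A$ and
\begin{equation}\label{eq:valid}
 0\le U(x,x')-\big(f(x')-f(x)\big)\le\Delta\min\{1,|x-x'|/h\}\qquad\text{for all }x,x'\in A.
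\end{equation}
For a valid pair, $\sup_{x'}U(x,x')$ bounds the regret of $x$. The stopping test is
\begin{equation}\label{eq:test}
 \inf_{x\in A}\ \sup_{x'\in A}U(x,x')<\eps .
\end{equation}

\begin{lemma}\label{lem:est}
Let $n\ge2$ and $\gamma\in(0,1/3)$. Put $L=\log(1/\gamma)$ for Mat\'ern kernels and $L=\log(n/\gamma)$ for SE. There is a routine $\textsc{Estimate}(n,\gamma)$ that makes a deterministic number of evaluations, at most $CL^Cn$, and with probability at least $1-C\gamma$ outputs an $(h,\Delta)$-valid pair, where
\[
 h=n^{-1/(2\nu)},\qquad \Delta=CL^Cn^{-1/2}.
\]
\end{lemma}

\begin{algorithm}[h]
\caption{BO with $K$ predetermined tests}\label{alg}
\begin{algorithmic}[1]
\State Choose stage parameters $n_1,\dots,n_K$ and a confidence level $\gamma$.
\For{$j=1,\dots,K$}
  \State Compute $(A,U)=\textsc{Estimate}(n_j,\gamma)$ from new evaluations.
  \If{\eqref{eq:test} holds}
    \State Return a point $\hat x\in A$ with $\sup_{x'\in A}U(\hat x,x')<\eps$.
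  \EndIf
\EndFor
\State Return an arbitrary point.
\end{algorithmic}
\end{algorithm}

A valid pair fails the test only if some point has a small regret relative to its distance from $x^*$. The next lemma bounds the probability of this event.

\begin{lemma}\label{lem:geom}
Let $M\ge2$, $\ell>0$ and $\Delta\in(0,1]$. The probability that $\|f\|_{C^4(D)}\le M$ and that some $x\in D$ satisfies $\ell\le|x-x^*|\le2\ell$ and $f^*-f(x)\le\Delta$ is at most
\[
 CM^C\Big[(\Delta/\ell^2)^{5/2}+\Delta\log(e/\Delta)\Big].
\]
\end{lemma}

\begin{lemma}\label{lem:test}
In the notation of Lemma~\ref{lem:est}, the output of $\textsc{Estimate}(n,\gamma)$ fails~\eqref{eq:test} with probability at most $CL^Cp(n)+C\gamma$. If $\Delta<\eps$, the probability is at most $C\gamma$.
\end{lemma}
These three lemmas are proved in Appendix~\ref{app:upper}.

\paragraph{Summary of Proof Techniques}
\begin{enumerate}[nosep]
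\item We compute probabilities at the random point $x^*$ with the Kac--Rice formula on each face of $D$.
\item Adding a multiple of $k(\cdot,z)$ to $f$ moves the gap between $z$ and its competitors. It leaves the odd derivatives and the Hessian eigenvectors at $z$ unchanged. The small probabilities attached to these quantities can therefore be multiplied.
\item For the lower bound, we tilt a flat maximum in two opposite directions. The Cameron--Martin theorem shows that both tilted objectives keep their prior weight up to a constant.
\end{enumerate}

\paragraph{Sketch of Proof}
With $n$ evaluations, values are resolved to accuracy $n^{-1/2}$. Two local maxima are this close in height with probability about $n^{-1/2}$, which is the second term in~\eqref{eq:p}. The gradient near $x^*$ is resolved to squared accuracy $n^{-1/\kappa}$. If the least curvature at $x^*$ is $\lambda$, this costs regret $n^{-1/\kappa}/\lambda$. A least curvature below $\lambda$ has probability of order $\lambda^{5/2}$. One factor $\lambda$ comes from the eigenvalue and a second from the Kac--Rice determinant. The remaining $\sqrt\lambda$ arises because a larger third derivative would create a higher point nearby. Taking $\lambda=n^{-1/\kappa}/\eps$ gives the first term.

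This explanation of the exponent $5/2$ is known in physics as the $\omega^4$ law for soft modes at the global minimum of a random potential~\cite{gc}. The proofs need a rigorous version that also covers ties at all distances and maximizers on the boundary.

\subsection{Optimal Placement of the Tests}

Stage $j+1$ is paid for only when test $j$ fails. Equalizing the expected costs of the stages leads to the recursion
\begin{equation}\label{eq:rec}
 m_1=V,\qquad m_{j+1}=V/p(m_j).
\end{equation}
The sequence $(m_j)$ is nondecreasing, and $m_K$ is continuous and strictly increasing in $V$. At $V=\eps^{-\kappa}$ we have $m_K=\eps^{-\kappa}\le T_\star$, and at $V=T_\star$ we have $m_K\ge T_\star$. Let $V_K=V_K(\eps,\delta)$ be the unique $V$ with $m_K=T_\star$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, for all $\eps,\delta\in(0,c)$ and all $K\ge1$,
\[
 c\,V_K\ \le\ N_K(\eps,\delta)\ \le\ CK\Lambda^C\,V_K ,
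\]
where $\Lambda=\log(K/\delta)$ for Mat\'ern kernels and $\Lambda=\log(K/(\eps\delta))$ for SE. Algorithm~\ref{alg} attains the upper bound.
\end{theorem}
The proof is in Appendix~\ref{app:main}.

\begin{remark}[Fixed confidence]
For Mat\'ern kernels the ratio of the two bounds does not depend on $\eps$. The theorem therefore identifies the polynomial dependence on $\delta$ even when $\eps\to0$ first.
\end{remark}

\begin{remark}[Batches]
For SE, the query points of \textsc{Estimate} are fixed in advance. Hence the theorem also gives the optimal cost with $K$ parallel batches of predetermined sizes. For this kernel, adapting the queries gains at most logarithmic factors, whereas adapting the stopping time can gain a polynomial factor.
\end{remark}

\section{Comparison of Stopping Criteria}\label{se:comp}

\subsection{Effect of the Number of Tests}

\begin{corollary}\label{cor}
Let $\rho=5/(2\kappa)$, and let $\eps,\delta\in(0,c)$.
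\begin{enumerate}[nosep,label=(\roman*)]
\item The best fixed budget satisfies $cT_\star\le N_1\le C\Lambda^CT_\star$.
\item If $\delta\ge\sqrt\eps$, then $V_K=\eps^{-\kappa}\,\delta^{-1/(\rho+\rho^2+\dots+\rho^K)}$.
\item If $\delta\le\eps$, then $V_K=\eps^{-e_K}$, where $e_K$ is determined by
\[
 a_1=e_K,\qquad a_{j+1}=e_K+\min\{\rho(a_j-\kappa),\ a_j/2\},\qquad a_K=2 .
\]
\item If $\delta=\eps$, then $N_\infty$ equals $\eps^{-\kappa}$ up to a polylogarithmic factor. To bring $N_K$ within a polylogarithmic factor of $N_\infty$, order $\log\log(1/\eps)$ tests are necessary and sufficient.
\end{enumerate}
\end{corollary}

Table~\ref{tab} evaluates these formulas. For example, with the SE kernel, $\delta=\eps$ and three tests, the tests should be placed near iterations $\eps^{-13/11}$, $\eps^{-18/11}$ and $\eps^{-2}$.

\begin{table}[h]
\centering
\caption{Optimal exponents from Corollary~\ref{cor}. Decimals are rounded.}\label{tab}
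\begin{tabular}{llcccccc}
\toprule
Setting & Exponent of & $K=1$ & $2$ & $3$ & $4$ & $5$ & $K\to\infty$\\
\midrule
SE, $\delta=\eps$ & $1/\eps$ & $2$ & $4/3$ & $13/11$ & $21/19$ & $67/63$ & $1$\\
Mat\'ern-$9/2$, $\delta=\eps$ & $1/\eps$ & $2$ & $1.528$ & $1.392$ & $1.336$ & $1.311$ & $9/7$\\
SE, $\delta\ge\sqrt\eps$ & $1/\delta$ & $2/5$ & $4/35$ & $8/195$ & $16/1015$ & $32/5155$ & $0$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Comparison with the Regret-Based Criterion}

The criterion of~\cite{www} runs GP-UCB with parameter $\beta_t$ and stops when
\begin{equation}\label{eq:www}
 (\beta_t^{1/2}+\eta_t^{1/2})\,\sigma_{t-1}(x_t)-(\beta_t^{1/2}-\alpha_t^{1/2})\frac{\sigma}{\sqrt{t+\sigma^2}}+t^{-s_t}\le\eps .
\end{equation}
Here $\sigma_{t-1}$ is the posterior standard deviation, $s_t>0$, and $\eta_t^{1/2},\alpha_t^{1/2}$ are standard normal quantiles with upper tail probability at most $\delta$. Both quantiles exceed $1$ when $\delta\le0.15$. The bound $\sigma_{t-1}\ge\sigma/\sqrt{t+\sigma^2}$, also used in~\cite{www}, shows that the left side of~\eqref{eq:www} is at least $2\sigma/\sqrt{t+\sigma^2}$. So
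\[
 \tau\ge\sigma^2(4\eps^{-2}-1)\qquad\text{on every run,}
\]
however often the test is performed. Since $T_\star\le\eps^{-2}$, this criterion beats the best fixed budget by at most a polylogarithmic factor. For fixed $\delta$ it is polynomially worse than that budget. For $\delta=\eps$ it is polynomially worse than the best procedure with two tests.

The last conclusion extends to less smooth kernels. For the Mat\'ern-$5/2$ kernel used in~\cite{www}, the following gives the exponent $15/8$.

\begin{proposition}\label{prop:rough}
For a Mat\'ern kernel with $2<\nu\le4$ on $[0,1]^d$ and $\eps\in(0,c)$,
\[
 N_1(\eps,\eps)\ge c\,\eps^{-2},\qquad N_2(\eps,\eps)\le C\log^C(1/\eps)\,\eps^{-3\nu/(2\nu-1)} .
\]
\end{proposition}

\section{Scope and Limitations}
The bounds match up to logarithmic factors whose powers we have not optimized. For $2<\nu\le4$ we prove a separation between one and two tests, but we do not claim that its exponent is sharp. The upper bounds use their own sampling rule in place of GP-UCB, and they count evaluations only. Their constants grow at least exponentially with $d$, and we make no empirical claim about moderate $\eps$. The prior is assumed to be correct. Schedules in which the data determine the size of the next batch are not covered by $N_K$.

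\section{Conclusions}
We determined, up to logarithmic factors, the cost of $(\eps,\delta)$-optimal BO with $K$ predetermined tests under smooth GP priors. A fixed budget must pay for near ties and flat maxima on every run. A second test removes a polynomial part of this cost, and a doubly logarithmic number of tests removes all but logarithmic factors.

\begin{thebibliography}{99}\small
\bibitem{at} R. Adler and J. Taylor. \emph{Random Fields and Geometry}. Springer, 2007.
\bibitem{aal} D. Armentano, J.-M. Aza\"is and J. R. Le\'on. On a general Kac--Rice formula for the measure of a level set. arXiv:2304.07424, 2023.
\bibitem{atsidakou} A. Atsidakou, S. Katariya, S. Sanghavi and B. Kveton. Bayesian fixed-budget best-arm identification. arXiv:2211.08572, 2022.
\bibitem{aw} J.-M. Aza\"is and M. Wschebor. \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley, 2009.
\bibitem{bog} V. Bogachev. \emph{Gaussian Measures}. AMS, 1998.
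\bibitem{gao} Z. Gao, Y. Han, Z. Ren and Z. Zhou. Batched multi-armed bandits problem. \emph{NeurIPS}, 2019.
\bibitem{gc} V. Gurarie and J. T. Chalker. Bosonic excitations in random media. \emph{Phys. Rev. B} 68:134207, 2003.
\bibitem{ishibashi} H. Ishibashi, M. Karasuyama, I. Takeuchi and H. Hino. A stopping criterion for Bayesian optimization by the gap of expected minimum simple regrets. \emph{AISTATS}, 2023.
\bibitem{iwazaki} S. Iwazaki. Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. \emph{NeurIPS}, 2025.
\bibitem{jang} K. Jang, J. Komiyama and K. Yamazaki. Fixed confidence best arm identification in the Bayesian setting. arXiv:2402.10429, 2024.
\bibitem{jt} C. Jennison and B. Turnbull. \emph{Group Sequential Methods with Applications to Clinical Trials}. Chapman \& Hall, 2000.
\bibitem{kp} J. Kim and D. Pollard. Cube root asymptotics. \emph{Ann. Statist.} 18, 1990.
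\bibitem{ls} T. Lattimore and C. Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem{li} Z. Li and J. Scarlett. Gaussian process bandit optimization with few batches. \emph{AISTATS}, 2022.
\bibitem{makarova} A. Makarova et al. Automatic termination for hyperparameter optimization. \emph{AutoML}, 2022.
\bibitem{perchet} V. Perchet, P. Rigollet, S. Chassang and E. Snowberg. Batched bandit problems. \emph{Ann. Statist.} 44, 2016.
\bibitem{pt} B. Polyak and A. Tsybakov. Optimal order of accuracy of search algorithms in stochastic optimization. \emph{Probl. Inf. Transm.} 26, 1990.
\bibitem{scarlett} J. Scarlett. Tight regret bounds for Bayesian optimization in one dimension. \emph{ICML}, 2018.
\bibitem{shape} The shape of sample complexity in Bayesian best-arm identification. arXiv:2612.24843, 2026.
\bibitem{srinivas} N. Srinivas, A. Krause, S. Kakade and M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. \emph{ICML}, 2010.
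\bibitem{www} H. Wang, J. Wang and Q. Wei. Regret-based $(\epsilon,\delta)$-optimal stopping criteria for Bayesian optimization. arXiv:2605.22561, 2026.
\bibitem{wbs} Y. Wang, S. Balakrishnan and A. Singh. Optimization of smooth functions with noisy observations: local minimax rates. arXiv:1803.08586, 2018.
\bibitem{wilson} J. Wilson. Stopping Bayesian optimization with probabilistic regret bounds. arXiv:2402.16811, 2024.
\end{thebibliography}

\appendix

\section{Gaussian Process Tools}

Let $\Hc$ be the reproducing kernel Hilbert space of $k$ on $\R^d$. The $C^j$ norm is the supremum of the operator norms of the derivatives of order at most $j$. It is taken over $D$ unless stated otherwise. We use the following standard facts~\cite{at,bog}.

\begin{enumerate}[label=(G\arabic*),leftmargin=3em]
\item The paths are $C^4$, and $\Pbb(\|f\|_{C^4}>C\sqrt s)\le e^{-s}$ for $s\ge1$. The maximizer $x^*$ is almost surely unique~\cite[Lemma 2.6]{kp}.

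\item The spectral density is positive and continuous. Hence $\Hc$ is dense in $C^4$ of any cube, the law of $f$ has full support there, and the jet $(\partial^\alpha f(z))_{|\alpha|\le3}$ is a nondegenerate Gaussian vector. By isotropy, its odd-order and even-order parts are independent, and the first partial derivatives are i.i.d. Also, $1-k(x,z)\ge c|x-z|^2$ on $D$.

\item (Cameron--Martin.) For $g\in\Hc$ there is a measurable linear functional $W_g$ with $W_g(f)\sim\mathcal N(0,\|g\|_\Hc^2)$ and $W_g(g)=\|g\|_\Hc^2$, such that
$\E\Psi(f\pm g)=\E[\Psi(f)\exp(\pm W_g(f)-\|g\|_\Hc^2/2)]$ for measurable $\Psi\ge0$.

\item Let $k$ be Mat\'ern, fix $\varphi\in C_c^\infty$, and let $w\le1$. If the functions $g_i=w^\nu\varphi((\cdot-z_i)/w)$ have disjoint supports, then $\|\sum b_ig_i\|_\Hc^2\le C\sum b_i^2$. This follows from the bound
$\|g\|_\Hc^2\le Cw^{-2\nu-d}\sum_{|\alpha|\le\lceil\nu+d/2\rceil}w^{2|\alpha|}\|\partial^\alpha g\|_{L^2}^2$.
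\end{enumerate}

Split $D$ into its $3^d$ relatively open faces. For a face $F$, let $I$ be the set of coordinates that vary on $F$. For $z\in F$, put $H=-\nabla^2f(z)$ and let $H_F$ be its $I\times I$ block. Let $\Pbb_z$ be the Gaussian law conditioned on $\partial_if(z)=0$ for $i\in I$, and let $c_F$ be the density at zero of these derivatives.

\begin{lemma}[Kac--Rice formula]\label{lem:kr}
Let $W$ be jointly Gaussian with $f$, and let $G\ge0$ be Borel. Then
\[
 \E\big[G(x^*,f,W);\ x^*\in F\big]=c_F\int_F\E_z\big[\,|\det H_F|\,G(z,f,W);\ f(z)=f^*\big]\,dz .
\]
For a vertex, the integral is evaluation at $z$, and $c_F=\det H_F=1$.
\end{lemma}
This is~\cite[Theorem 6.4]{aw} for the $C^1$ field $(\partial_if)_{i\in I}$ on $F$, whose zeros are almost surely nondegenerate by~\cite[Proposition 2.1]{aal}. The cited theorem is stated for bounded continuous weights. It identifies two finite measures on triples $(z,f,W)$, so it extends to the Borel weight $G\one\{f(z)=f^*\}$.

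\section{Proofs of Section~\ref{se:lower}}\label{app:lower}

We first show that flat global maxima occur often enough.

\begin{lemma}\label{lem:flat}
There are constants $\lambda_0,M_0>0$ with the following property. Let $0<\lambda\le\lambda_0$, let $Q\subseteq[\frac13,\frac23]^d$ be a cube, and let $\|g\|_\Hc\le1$. Let $\Ec_Q$ be the event that
\begin{enumerate}[nosep,label=(\alph*)]
\item $x^*\in Q$, $\|f\|_{C^4}\le M_0$ and $|W_g(f)|\le M_0$;
\item $f^*-f(x)\ge|x-x^*|^4/2$ for all $x\in D$;
\item $-\partial_v^2f(x^*)\le\lambda$ for some unit vector $v$ with $v_1\ge1/2$.
\end{enumerate}
Then $\Pbb(\Ec_Q)\ge c\operatorname{vol}(Q)\,\lambda^{5/2}$.
\end{lemma}

\begin{proof}
Fix $z\in Q$ and let $J$ be the $3$-jet of $f$ at $z$. Gaussian regression gives
\[
 f(z+\cdot)=f_0+\sum_\alpha J_\alpha\psi_\alpha,\qquad W_g(f)=W_0+b^\top J,
\]
with $(f_0,W_0)$ independent of $J$, $\operatorname{Var}W_0\le1$ and $|b|\le C$. The functions $\psi_\alpha\in C^4$ and the law of $f_0$ do not depend on $z$.

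Let $\psi(y)=-|y|^4-\sum_{i\ge2}y_i^2$, and let $J^0$ be its $3$-jet at the origin. The map $f(z+\cdot)\mapsto f_0$ is continuous on $C^4([-1,1]^d)$. By (G2), $f_0$ lies within $1/20$ of $\psi-\sum J^0_\alpha\psi_\alpha$ in this norm with a probability $p_0>0$. By Chebyshev's inequality, with probability at least $p_0/2$ this holds together with $|W_0|\le\sqrt{2/p_0}$. If in addition $|J-J^0|\le c'$ for a small constant $c'$, then
\begin{equation}\label{eq:close}
 \|f(z+\cdot)-\psi\|_{C^4([-1,1]^d)}\le1/10,
\end{equation}
and the two bounds in (a) hold with a constant $M_0$.

Let $\mathcal J$ be the set of jets with zero gradient and $|J-J^0|\le c'$ for which the least eigenvalue of $H$ lies in $[\lambda/2,\lambda]$ and its unit eigenvector $v$ satisfies $|\partial_v^3f(z)|\le\sqrt\lambda$. For small $\lambda_0$, the set $\mathcal J$ has Lebesgue measure at least $c\lambda^{3/2}$ among jets with zero gradient. Indeed, on each line in the direction of the identity matrix, the eigenvalue condition selects an interval of length of order $\lambda$. Given $H$, the third derivative is confined to a central slab of width of order $\sqrt\lambda$. By (G2), $\Pbb_z(J\in\mathcal J)\ge c\lambda^{3/2}$.

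Suppose that $J\in\mathcal J$ and~\eqref{eq:close} holds, with $\lambda_0\le1/2$. Then $H$ is within $1/10$ of $\operatorname{diag}(0,2,\dots,2)$. So its other eigenvalues exceed $1$, and $\det H\ge\lambda/2$. Moreover $2(1-v_1^2)\le\lambda+1/10$, so we may take $v_1\ge1/2$. Write $y=tv+y'$ with $y'\perp v$. Since $\|\nabla^3f(z)\|\le1/10$,
\[
 \tfrac16\big|\nabla^3f(z)[y,y,y]\big|\le\tfrac16\big(\sqrt\lambda\,|t|+|y'|\big)|y|^2\le\tfrac14\big(\lambda t^2+|y'|^2\big)+\tfrac1{18}|y|^4\le\tfrac12y^\top Hy+\tfrac1{18}|y|^4 .
\]
Taylor's theorem and~\eqref{eq:close} give $f(z)-f(z+y)\ge(1-\frac1{240}-\frac1{18})|y|^4$ on $[-1,1]^d$. Hence $z=x^*$ and (a)--(c) hold. The integrand in Lemma~\ref{lem:kr} is therefore at least $(\lambda/2)\cdot c\lambda^{3/2}\cdot p_0/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Let $q(\phi)$ be the probability, given $f=\phi$, that $\tau>n$ or that $\hat x$ is not $\eps$-optimal. We must bound $\E q(f)$ from below.

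Suppose that $\|\phi-\phi'\|_\infty\le Cn^{-1/2}$ and that no point is $\eps$-optimal for both functions. The Kullback--Leibler divergence between the two laws of the first $n$ rounds is at most $C^2/(2\sigma^2)$. The Bretagnolle--Huber inequality~\cite[Theorem 14.2]{ls} states that $P(E^c)+P'(E)\ge\frac12e^{-\mathrm{KL}(P,P')}$. Applying it to the event that $\tau\le n$ and $\hat x$ is $\eps$-optimal for $\phi$ gives
\begin{equation}\label{eq:two}
 q(\phi)+q(\phi')\ge c .
\end{equation}

\emph{Step 1: ties.} Fix distinct interior points $z_1,z_2$. Let $g$ be $k(\cdot,z_2)-k(\cdot,z_1)$ normalized in $\Hc$, so that $|g|\le1$. There are closed balls $D_1,D_2\subset D$ around these points and $c_1>0$ such that $g\le-c_1$ on $D_1$ and $g\ge c_1$ on $D_2$. Write $f=f_0+\xi g$, where $\xi$ is a multiple of $f(z_2)-f(z_1)$ and is standard normal and independent of $f_0$.

The map $f\mapsto f_0$ is continuous and fixes functions with equal values at $z_1$ and $z_2$. By (G2), the event
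\[
 \big|\max_{D_2}f_0-\max_{D_1}f_0\big|<2c_1,\qquad \sup_{D\setminus(D_1\cup D_2)}f_0<\max_Df_0-7
\]
has positive probability. Fix such an $f_0$. For $|\xi|\le3$, every $\eps$-optimal point lies in $D_1\cup D_2$, because $\eps\le1$. The function $\xi\mapsto\max_{D_2}f-\max_{D_1}f$ increases with slope at least $2c_1$, so it vanishes at some $\xi_0\in(-1,1)$.

Let $t\in[n^{-1/2},2n^{-1/2}]$. For small $c_0$ we have $2c_1t>\eps$. Then the $\eps$-optimal points lie in $D_2$ when $\xi=\xi_0+t$, and in $D_1$ when $\xi=\xi_0-t$. So~\eqref{eq:two} applies to this pair. The density of $\xi$ is bounded below on $[-3,3]$, and integrating over $t$ and $f_0$ yields
\begin{equation}\label{eq:tie}
 \E q(f)\ge c\,n^{-1/2}.
\end{equation}

\emph{Step 2: flat maxima.} Put $h=n^{-1/(2\nu)}$ and $\zeta=c_2n^{-1/2}/h$, so that $\zeta^2=c_2^2n^{-1/\kappa}$. Partition $[\frac13,\frac23]^d$ into congruent cubes $Q$ with side in $[h/6,h/3]$. For small $c_2$ there are functions $g_Q$ with
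\[
 \|g_Q\|_\Hc\le1,\qquad\|g_Q\|_\infty\le Cn^{-1/2},\qquad|\nabla g_Q-(\zeta,0,\dots,0)|\le\zeta/4\ \text{ within distance $h/3$ of }Q.
\]
For Mat\'ern kernels, take $g_Q=c_2h^\nu\varphi((\cdot-z_Q)/h)$, where $z_Q$ is the center of $Q$ and $\varphi(y)=y_1$ on $[-1,1]^d$, and use (G4). For SE we have $h=1$, and we take $g_Q=\zeta\varphi$ for a fixed $\varphi\in\Hc$ that approximates $x\mapsto x_1$ in $C^1(D)$.

Set $\ell=10\eps/\zeta$, which is at most $h/3$ for small $c_0$, and set $\lambda=\min\{\lambda_0,\eps/\ell^2\}$. The ratio $\eps/\ell^2$ is a constant multiple of $(\eps n^{1/\kappa})^{-1}$. If $M_0\ell^4>\eps$, then $(\eps/\ell^2)^{5/2}\le C\eps^{5/4}\le Cn^{-1/2}$, and~\eqref{eq:tie} proves the lemma. So assume that $M_0\ell^4\le\eps$.

Define $\Ec_Q$ by Lemma~\ref{lem:flat} with $g=g_Q$. On this event, evaluating $f\pm g_Q$ at $x^*\pm\ell v$ gives
\[
 \max_D(f+g_Q)+\max_D(f-g_Q)-2f^*\ \ge\ \zeta\ell/2-\lambda\ell^2-M_0\ell^4\ \ge\ 3\eps .
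\]
A point that is $\eps$-optimal for both functions would make the left side at most $2\eps$. Thus $q(f+g_Q)+q(f-g_Q)\ge c$ on $\Ec_Q$, by~\eqref{eq:two}. By (G3) and the bound on $W_g$ in (a),
\[
 \E\big[q(f\pm g_Q);\ f\in\Ec_Q\big]\le e^{M_0+1}\,\E\big[q(f);\ f\mp g_Q\in\Ec_Q\big].
\]
If $f\mp g_Q\in\Ec_Q$, then (b) places the maximizer of $f$ within distance $(4\|g_Q\|_\infty)^{1/4}\le Cn^{-1/8}\le Ch$ of $Q$. For a given $f$, this holds for at most $C$ cubes. Summing over $Q$ gives
\[
 \E q(f)\ge c\sum_Q\Pbb(\Ec_Q)\ge c\lambda^{5/2}\ge c\min\{1,(\eps n^{1/\kappa})^{-5/2}\}.
\]
Together with~\eqref{eq:tie}, this proves the lemma.
\end{proof}

\section{Proofs of Section~\ref{se:upper}}\label{app:upper}

\subsection{Near-Optimal Points}

\begin{proof}[Proof of Lemma~\ref{lem:geom}]
Put $u=\Delta/\ell^2$. We may assume that $u\le1$. Write $\lesssim$ for an inequality up to a factor $CM^C$. Fix a face $F$. For $z\in F$, let $E_z$ be the event that $f(z)=f^*$, that $\|f\|_{C^4}\le M$, and that
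\begin{equation}\label{eq:gap}
 \min\{f(z)-f(x):\ x\in D,\ \ell\le|x-z|\le2\ell\}\in[0,\Delta].
\end{equation}
Let $\bar\E$ denote expectation with $z$ uniform on $F$ and $f\sim\Pbb_z$. By Lemma~\ref{lem:kr}, it suffices to bound $\bar\E[|\det H_F|;E_z]$.

\emph{Step 1: a factor $u$.} Write $f=f_0+\xi k(\cdot,z)$ with $\xi=f(z)$. Under $\Pbb_z$, the variable $\xi$ is standard normal and independent of $f_0$. By (G2), the minimum in~\eqref{eq:gap} increases in $\xi$ with slope at least $c\ell^2$. So~\eqref{eq:gap} confines $\xi$ to an interval of length at most $Cu$. If $Y\ge0$ is a function of $(z,f_0)$ and $|\det H_F|\le Y$ on $E_z$, it follows that
\begin{equation}\label{eq:Y}
 \bar\E\big[|\det H_F|;E_z\big]\le Cu\,\bar\E Y .
\end{equation}
It remains to find such a $Y$ with $\bar\E Y\lesssim u^{3/2}+\ell^2\log(e/\Delta)$. If $\ell>1/4$, take $Y=M^d$. From now on $\ell\le1/4$.

The odd derivatives of $k(\cdot,z)$ vanish at $z$, and its Hessian there is a multiple of the identity. Hence $\nabla f(z)$ and $\nabla^3f(z)$ are functions of $f_0$. If $I\ne\emptyset$, let $\lambda_1$ be the least eigenvalue of $H_F$. A corresponding unit eigenvector $v$ can be chosen as a measurable function of $\nabla^2f_0(z)$. On $E_z$ we have $H_F\succeq0$, so $|\det H_F|\lesssim\lambda_1$.

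\emph{Step 2: reduction of the boundary.} Define
\[
 a_i=\min\{z_i,1-z_i\}\quad(i\in I),\qquad a_i=|\partial_if(z)|\quad(i\notin I).
\]
Under $\bar\E$ these are independent and have bounded densities. Call coordinate $i$ \emph{tight} if $a_i\le3M\ell$.

On $E_z$, let $x$ attain the minimum in~\eqref{eq:gap}. For each $i\notin I$ that is not tight, replace $x_i$ by $z_i$, and call the result $z+y$. Within distance $2\ell$ of $z$, the inward derivative of $f$ in each such coordinate is at most $-M\ell$. Therefore $M\ell\,|z+y-x|\le f(z+y)-f(x)\le\Delta\le\ell^2$. It follows that
\begin{equation}\label{eq:y}
 \ell/2\le|y|\le2\ell,\qquad f(z)-f(z+y)\le\Delta,\qquad y_i=0\ \text{ for non-tight }i\notin I .
\end{equation}
We treat four cases, and let $Y$ be the sum of the resulting bounds on $|\det H_F|$.

\emph{Case A: at least two tight coordinates.} Use $M^d$ times the indicator of this case. Its mean is $\lesssim\ell^2$.

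\emph{Case B: no tight coordinate.} Then $y$ is tangent to $F$, and $a:=\min_{i\in I}a_i>3M\ell$. For a unit tangent vector $\theta$, put $\lambda_\theta=\theta^\top H\theta$. For $0<t\le a$, the inequalities $f(z\pm t\theta)\le f(z)$ give $|\partial_\theta^3f(z)|\le3\lambda_\theta/t+Mt/4$. Taking $t=\min\{a,\sqrt{\lambda_\theta}\}$, or $t\downarrow0$ if $\lambda_\theta=0$, we obtain
\begin{equation}\label{eq:cubic}
 |\partial_\theta^3f(z)|\le3\lambda_\theta/a+2M\sqrt{\lambda_\theta}.
\end{equation}
For $\theta=y/|y|$, Taylor's theorem, \eqref{eq:y} and~\eqref{eq:cubic} give
\[
 \lambda_\theta\le8u+\tfrac23\ell\,|\partial_\theta^3f(z)|+\tfrac13M\ell^2\le8u+\tfrac13\lambda_\theta+\tfrac43M\ell\sqrt{\lambda_\theta}+\tfrac13M\ell^2 .
\]
Hence $\lambda_1\le\lambda_\theta\lesssim\bar\lambda:=u+\ell^2$. By~\eqref{eq:cubic} with $\theta=v$, either $a\le\bar\lambda^{1/2}$ or $|\partial_v^3f(z)|\lesssim\bar\lambda^{1/2}$. Given $z$ and $v$, the variable $\partial_v^3f(z)$ is Gaussian with variance at least $c$, by (G2). So the union of these two events has probability $\lesssim\bar\lambda^{1/2}$. Use $CM^C\bar\lambda$ times its indicator. The mean is $\lesssim u^{3/2}+\ell^3$.

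In the remaining cases exactly one coordinate $j$ is tight. Put $\mu=u+\ell$.

\emph{Case C: $j\in I$.} Again $y$ is tangent to $F$, and Taylor's theorem with~\eqref{eq:y} gives $\lambda_1\lesssim\mu$. Use $CM^C\mu\,\one\{a_j\le3M\ell\}$, whose mean is $\lesssim\ell\mu$.

\emph{Case D: $j\notin I$.} Here $z+2y\in D$. For $t\in[0,2]$,
\[
 0\le\phi(t):=f(z)-f(z+ty)=a_j|y_j|\,t+\tfrac12y^\top Hy\,t^2+O(M\ell^3).
\]
The bound $\phi(1)\le\Delta$ gives $y^\top Hy\lesssim\ell^2\mu$. The bound $4\phi(1)-\phi(2)\le4\Delta$ gives $a_j|y_j|\lesssim\ell^2\mu$.

If $|y_j|\ge\ell/4$, then $a_j\lesssim\ell\mu$. Otherwise the part of $y$ tangent to $F$ has length at least $\ell/4$, so $\lambda_1\ell^2\lesssim\ell^2\mu+\ell|y_j|$. Multiplying by $a_j\lesssim\ell$ gives $a_j\lambda_1\lesssim\ell\mu$. In both situations $a_j|\det H_F|\lesssim\ell\mu$. Use $CM^C\min\{1,\ell\mu/a_j\}\one\{a_j\le3M\ell\}$, whose mean is $\lesssim\ell\mu\log(2e/\mu)$.

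The means in Cases C and D are thus $\lesssim\ell\mu\log(2e/\mu)$. If $\ell\le u$, this is $\lesssim u^2\log(2e/u)\lesssim u^{3/2}$. If $\ell>u$, then $\ell^3>\Delta$, and it is $\lesssim\ell^2\log(e/\Delta)$. Now apply~\eqref{eq:Y} and sum over the faces.
\end{proof}

\subsection{Estimation}

For a box $S$, put $\|g\|_{S,w}=\sup_S|g|+w\sup_S|\nabla g|$. For a Mat\'ern kernel, define
\[
 \Rc(z,w)=\inf_P\|f-P\|_{z+[-2w,2w]^d,\,w},
\]
where $P$ ranges over polynomials of degree at most $\lfloor\nu\rfloor$.

\begin{lemma}\label{lem:matern}
Let $k$ be Mat\'ern with $\nu>2$, and let $w\le1$ and $s\ge1$.
\begin{enumerate}[nosep,label=(\alph*)]
\item For fixed $z$, $\Pbb(\Rc(z,w)>C\sqrt s\,w^\nu)\le e^{-s}$.
\item $\Pbb(\Rc(x^*,w)>C\sqrt s\,w^\nu)\le Ce^{-s}$.
\item If $1/w$ is an integer, then with probability at least $1-Cw^{-d}e^{-s}$, at most $Cs$ of the grid cubes of side $w$ in $D$ meet $\{f\ge f^*-w^\nu/\sqrt s\}$.
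\end{enumerate}
\end{lemma}

\begin{proof}
(a) Split the spectral measure at $|\omega|=1/w$, and write $f(z+w\,\cdot)=g_{\rm lo}+g_{\rm hi}$ in law. The spectral density is at most $C|\omega|^{-2\nu-d}$. So the derivatives of $g_{\rm hi}$ of order at most $2$ have variance at most $Cw^{2\nu}$. The same holds for the derivatives of $g_{\rm lo}$ of orders $\lfloor\nu\rfloor+1$ and $\lfloor\nu\rfloor+2$. By the Dudley and Borell--TIS inequalities, with probability $1-e^{-s}$ both $\|g_{\rm hi}\|_{C^1}$ and $\sup\|\nabla^{\lfloor\nu\rfloor+1}g_{\rm lo}\|$ are at most $C\sqrt s\,w^\nu$ on $[-2,2]^d$. Take $P$ to be the rescaled Taylor polynomial of $g_{\rm lo}$.

(b) The quantity $\Rc(z,w)$ is a seminorm of $f$. By Anderson's inequality, (a) also holds under $\Pbb_z$. Apply Lemma~\ref{lem:kr}, the Cauchy--Schwarz inequality, and (a) with $2s$ in place of $s$.

(c) Divide the cubes into $2^d$ classes by the parities of their indices, and fix a class. By (G4), there are functions $g_Q$ with disjoint supports, equal to $cw^\nu$ on $Q$, such that $\|\sum b_Qg_Q\|_\Hc^2\le\sum b_Q^2$. Then $k-\sum g_Q\otimes g_Q$ is positive semidefinite. So in law $f=f_0+\sum\xi_Qg_Q$, where the $\xi_Q$ are standard normal and independent of each other and of $f_0$. Given $f_0$, the scaled maxima $\max_Qf/(cw^\nu)=\mu_Q+\xi_Q$ are independent, with fixed means $\mu_Q$.

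If more than $i$ cubes of the class meet the stated set, then the $i$ largest scaled maxima all lie within $b=1/(c\sqrt s)$ of the next one, which we call $y$. Condition on which cubes give the $i$ largest values, and on all other values. The $i$ largest are then independent, each conditioned to exceed $y$.

Outside an event of probability $w^{-d}e^{-s}$, every $\xi_Q$ is at most $\sqrt{2s}$. This implies $y-\mu_Q\le\sqrt{2s}$ for each of the $i$ cubes, a condition determined by the conditioning. The normal hazard rate at $t$ is at most $\max\{t,0\}+1$. Under that condition, each of the $i$ values therefore exceeds $y+b$ with probability at least $\exp(-b(\sqrt{2s}+b+1))\ge c'$. The probability that none does is at most $(1-c')^i\le e^{-s}$ for $i=\lceil Cs\rceil$. Sum over the classes.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
Let $S\subseteq D$ be a box with sides in $[w,3w]$. To \emph{fit $S$ with degree $r$ and $N$ repetitions}, average $N$ evaluations at each of the $(r+1)^d$ tensor Chebyshev nodes, and let $\hat f$ be the interpolant. Interpolation reproduces polynomials of degree $r$. The Lebesgue constant bound and Markov's polynomial inequality give
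\begin{equation}\label{eq:fit}
 \|f-\hat f\|_{S,w}\le Cr^C\Big(\inf_{\deg P\le r}\|f-P\|_{S,w}+\text{largest absolute averaged noise}\Big).
\end{equation}
If $x^*\in S$ and $\|f-\hat f\|_{S,h}\le\Delta/4$, then the following pair is $(h,\Delta)$-valid:
\begin{equation}\label{eq:single}
 A=S,\qquad U(x,x')=\hat f(x')-\hat f(x)+\tfrac\Delta4\min\{2,|x-x'|/h\}.
\end{equation}

\emph{SE kernel.} Here $h=1$. The paths are entire, and $\operatorname{Var}\partial^\alpha f(0)\le C^{|\alpha|}\alpha!$. So the Taylor polynomial $P_r$ at the origin satisfies
\[
 \E\|f-P_r\|_{D,1}\le\sum_{|\alpha|>r}C^{|\alpha|}/\sqrt{\alpha!}\le Ce^{-r}.
\]
For $r=\lceil L\rceil$, this norm is at most $1/n$ with probability $1-C\gamma$. Fit $D$ with this degree and $\lceil n\rceil$ repetitions. The averaged noises are at most $C\sqrt{L/n}$ with probability $1-\gamma$. Now use~\eqref{eq:fit} and~\eqref{eq:single}.

\emph{Mat\'ern kernel: elimination.} We use successive elimination with local polynomial fits, in the spirit of~\cite{wbs,scarlett}. Fix a final side $w=2^{-J}$ and put
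\[
 s=\log(w^{-d}/\gamma),\qquad w_j=2^{-j},\qquad \Delta_j=C_1\sqrt s\,w_j^\nu.
\]
At level $0$, the cube $D$ is active. At level $j\le J$, for each active dyadic cube $Q$, let $Q^+$ be the set of points of $D$ within sup-distance $w_j$ of $Q$. Fit $Q^+$ with degree $\lfloor\nu\rfloor$ and $\lceil w_j^{-2\nu}\rceil$ repetitions, obtaining $\hat f_Q$. Keep $Q$ if $\max_Q\hat f_Q$ is within $2\Delta_j$ of the largest such value. The children of the kept cubes are active at the next level.

Attach independent noise in advance to each of the at most $2w^{-d}$ dyadic cubes. By Lemma~\ref{lem:matern}(a) and~\eqref{eq:fit}, for large $C_1$, with probability $1-C\gamma$ all fits satisfy $\|f-\hat f_Q\|_{Q^+,w_j}\le\Delta_j$. Then a cube containing $x^*$ is always kept, and every kept cube meets $\{f\ge f^*-4\Delta_j\}$.

With probability $1-C\gamma$, the event of Lemma~\ref{lem:matern}(c) also holds at all sides $w_0,\dots,w_J$. Apply it at the smallest dyadic side $w'\ge w_j$ with $(w')^\nu/\sqrt s\ge4\Delta_j$, noting that $w'/w_j\le Cs^{1/\nu}$. It shows that at most $Cs^{1+d/\nu}$ cubes are kept at level $j$. If $w'>1$, this bound is trivial. So the elimination makes at most $Cs^{1+d/\nu}w^{-2\nu}$ evaluations. If it would exceed this number, we abort and declare the test failed. We pad with unused evaluations to make the count deterministic.

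\emph{Mat\'ern kernel, $n\le\gamma^{-4}$.} Run the elimination with $w\in(h/2,h]$. Then $s\le CL$, and the cost is at most $CL^Cn$. Let $A$ be the union of the active cubes at level $J$. For $x,x'\in A$, choose active cubes $Q\ni x$ and $Q'\ni x'$, and set
\[
 U(x,x')=\begin{cases}\hat f_Q(x')-\hat f_Q(x)+\Delta_J|x-x'|/w,&|x-x'|\le w,\\ \hat f_{Q'}(x')-\hat f_Q(x)+2\Delta_J,&\text{otherwise.}\end{cases}
\]
In the first case both points lie in the box $Q^+$. Hence this pair is $(h,8\Delta_J)$-valid, and $\Delta_J\le C\sqrt{L/n}$.

\emph{Mat\'ern kernel, $n>\gamma^{-4}$.} Run the elimination with $w^{-2\nu}$ of order $n^{3/4}$. Now $s\le C\log n$, so the cost is at most $Cn$. Let $z$ maximize the fitted values over the active cubes at level $J$. Then $f^*-f(z)\le2\Delta_J\le C\sqrt{\log n}\,n^{-3/8}$. We may assume that this is at most $1$, since otherwise $\gamma\ge c$ and the probability claim is trivial.

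Since $\nu>4$, we have $h^2\ge n^{-1/4}$. Apply Lemma~\ref{lem:geom} with $M=C\sqrt L$ and $\ell=h,2h,4h,\dots$, together with (G1). It gives
\[
 \Pbb(|z-x^*|\ge h)\le C(\log n)^Cn^{-5/16}+C\gamma\le C\gamma .
\]
Fit $S=D\cap(z+[-h,h]^d)$ with degree $\lfloor\nu\rfloor$ and $\lceil n\rceil$ repetitions. If $|z-x^*|<h$, then $x^*\in S\subseteq x^*+[-2h,2h]^d$. By Lemma~\ref{lem:matern}(b) and~\eqref{eq:fit}, $\|f-\hat f\|_{S,h}\le C\sqrt{L/n}$ with probability $1-C\gamma$. Use~\eqref{eq:single}.
\end{proof}

\subsection{The Stopping Test}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Suppose that the pair is valid and that~\eqref{eq:test} fails. Then $\sup_{x'}U(x^*,x')\ge\eps$. By~\eqref{eq:valid} and compactness, some $x\in D$ satisfies
\[
 f^*-f(x)+\eps\le\Delta\min\{1,|x-x^*|/h\}.
\]
This is impossible if $\Delta<\eps$, which proves the second claim.

For the first claim we may assume that $\Delta\le1$ and $p(n)<1$. The display forces $|x-x^*|\ge\eps h/\Delta$. Put $\ell_i=2^i\eps h/\Delta$ and $\Delta_i=\Delta\min\{1,2\ell_i/h\}$. For some $i\ge0$ with $\ell_i\le\sqrt d$, we have $\ell_i\le|x-x^*|\le2\ell_i$ and $f^*-f(x)\le\Delta_i$. Moreover,
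\begin{equation}\label{eq:shells}
 \frac{\Delta_i}{\ell_i^2}\le\frac{2^{1-i}\Delta^2}{\eps h^2}\le\frac{2^{-i}CL^C}{\eps n^{1/\kappa}},\qquad\sum_{i:\,\ell_i\le\sqrt d}\Delta_i\log(e/\Delta_i)\le C\Delta\log^2(en).
\end{equation}
Lemma~\ref{lem:geom} with $M=C\sqrt L$, and (G1), bound the failure probability by
\[
 CL^C\big[(\eps n^{1/\kappa})^{-5/2}+n^{-1/2}\log^2(en)\big]+C\gamma .
\]
If $n\le\gamma^{-4}$, then $\log(en)\le CL$. Otherwise $L\le C\log n$, and the second term contributes at most $Cn^{-1/4}\le C\gamma$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:main} and Section~\ref{se:comp}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $m_1,\dots,m_K$ solve~\eqref{eq:rec} with $V=V_K$. Note that $p(m_j)\ge p(T_\star)\ge\delta$.

\emph{Lower bound.} Put $c_*=c_0^2/4$, and assume that $\delta\le c_0/2$. Both terms in~\eqref{eq:p} decay at least as fast as $n^{-1/2}$. So $p(n)\ge\min\{1,c_*^{-1/2}p(T_\star)\}\ge2\delta/c_0$ for $n\le c_*T_\star$. By Lemma~\ref{lem:lower}, every $(\eps,\delta)$-optimal procedure satisfies
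\begin{equation}\label{eq:tail}
 \Pbb(\tau>n)\ge c_0\,p(n)/2\qquad\text{for all integers }1\le n\le c_*T_\star .
\end{equation}
Suppose that its test times are $t_1\le\dots\le t_K$ and that $\E\tau\le c_0c_*V_K/2$. Then $t_1\le\E\tau\le c_*m_1$. If $t_j\le c_*m_j$ and $j<K$, then~\eqref{eq:tail} gives
\[
 t_{j+1}\le\frac{\E\tau}{\Pbb(\tau>t_j)}\le\frac{c_*V_K}{p(t_j)}\le\frac{c_*V_K}{p(m_j)}=c_*m_{j+1}.
\]
By induction $t_K\le c_*T_\star$. Then~\eqref{eq:tail} gives $\Pbb(\tau>t_K)>0$, a contradiction.

\emph{Upper bound.} Run Algorithm~\ref{alg} with $\gamma=c\delta/K$, with $n_j=m_j$ for $j<K$, and with $n_K=\Lambda^{C_*}T_\star$, where $C_*$ is a large constant. The stage lengths are deterministic, so the test times are predetermined. In every stage $L\le(C+C_*)\Lambda$. For the analysis, imagine that all $K$ stages are run whatever the outcomes of the tests. Lemmas~\ref{lem:est} and~\ref{lem:test} then apply to each stage without conditioning.

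With probability $1-CK\gamma$, all pairs are valid, and any point returned by a test is $\eps$-optimal. Consider the last test. If $T_\star=\eps^{-2}$, then $\Delta\le CL^C\Lambda^{-C_*/2}\eps<\eps$ for large $C_*$. Otherwise $p(T_\star)=\delta$, and $CL^Cp(n_K)\le CL^C\Lambda^{-C_*/2}\delta\le\delta/2$ for large $C_*$. In both cases the total error probability is at most $\delta/2+CK\gamma\le\delta$.

Stage $j$ costs at most $C\Lambda^Cm_j$. For $j\ge2$, it is needed only if test $j-1$ fails. Since $\gamma\le p(m_{j-1})$, this has probability at most $C\Lambda^Cp(m_{j-1})$. Finally $m_1=V_K$ and $m_jp(m_{j-1})=V_K$, so $\E\tau\le CK\Lambda^CV_K$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Part (i) holds because $V_1=T_\star$. For the other parts, write $b=V\eps^\kappa$ and $b_j=m_j\eps^\kappa$. For $b\ge1$, recursion~\eqref{eq:rec} reads
\begin{equation}\label{eq:b}
 b_1=b,\qquad b_{j+1}=b\min\{b_j^\rho,\ m_j^{1/2}\}.
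\end{equation}

(ii) If $\delta\ge\sqrt\eps$, then $T_\star=\eps^{-\kappa}\delta^{-1/\rho}$, because $1\le\kappa<4/3$. For $m_j\le T_\star$ we have $b_j^\rho\le1/\delta\le m_j^{1/2}$. Hence $b^{1+\rho+\dots+\rho^{K-1}}=\delta^{-1/\rho}$.

(iii) Here $T_\star=\eps^{-2}$. Substitute $m_j=\eps^{-a_j}$ in~\eqref{eq:b}.

(iv) Lemma~\ref{lem:lower} with $n=\lfloor\eps^{-\kappa}\rfloor$ gives $N_\infty\ge c\eps^{-\kappa}$. For sufficiency, start~\eqref{eq:b} from $b=4$. While the minimum is its first argument, $\log b_j$ grows by a factor at least $\rho\ge15/8$ per step. Once the minimum is its second argument, it remains so, and $V^2/m_{j+1}=(V^2/m_j)^{1/2}$. Since $V^2\ge16\eps^{-2}$, the sequence reaches $\eps^{-2}$ within $C\log\log(1/\eps)$ steps. For this $K$ we have $V_K\le4\eps^{-\kappa}$, and Theorem~\ref{thm:main} bounds $N_\infty\le N_K$.

For necessity, \eqref{eq:b} gives $b_K\le b^{3^K}$, since $\rho\le5/2$. Hence $V_K\ge\eps^{-\kappa-(2-\kappa)3^{-K}}$. This is within a polylogarithmic factor of $\eps^{-\kappa}$ only if $K\ge c\log\log(1/\eps)$.
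\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rough}]
For $\nu>2$, facts (G1) and (G2) hold with $C^2$ norms and $2$-jets, and Lemma~\ref{lem:kr} is unchanged. The proof of~\eqref{eq:tie} uses no higher derivatives. It shows that any budget $n\le c\eps^{-2}$ has error probability above $\eps$, which is the bound on $N_1$.

For the upper bound, take $\gamma=c\eps$. The case $n\le\gamma^{-4}$ of Lemma~\ref{lem:est} uses only $\nu>2$. Step~1 in the proof of Lemma~\ref{lem:geom}, with $\|f\|_{C^2}\le M$ and $Y=M^d$, gives the bound $CM^d\Delta/\ell^2$. By the first estimate in~\eqref{eq:shells}, the test at parameter $n$ fails with probability at most $CL^C(\eps n^{1/\kappa})^{-1}+C\gamma$.

Take $n_1=\eps^{-3\kappa/(\kappa+1)}$ and $n_2=L^{C_*}\eps^{-2}$. Both are at most $\gamma^{-4}$ for small $\eps$. The second stage has $\Delta<\eps$, so the error probability is at most $C\gamma\le\eps$. The expected cost is at most $CL^C(n_1+\eps^{-3}n_1^{-1/\kappa}+\eps^{-1})\le CL^Cn_1$. Finally, $3\kappa/(\kappa+1)=3\nu/(2\nu-1)$.
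\end{proof}

\end{document}
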